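# Narrow Boltzmann Machines are Exponentially More Powerful than Their Feedforward Counterparts

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that narrow Boltzmann machines can represent stochastic input-output maps exponentially more compactly than narrow feedforward networks. There is a Boltzmann machine with three layers of $n$ binary units whose input-output map has total variation distance $1-2^{-\Omega(n)}$ from that of every stochastic feedforward network of width $w$ and depth $L$, unless $L\,2^w>2^{6n/5}$. At equal width, replacing one undirected hidden layer can therefore require $2^{n/5}$ directed layers. The bound uses no complexity assumption and holds for arbitrary weights and activation functions. For softmax units with sufficiently many states the exponent $6/5$ improves to $2-\epsilon$, which is optimal in this generality. Conversely, every sigmoid belief network can be simulated by a deep Boltzmann machine with a constant number of additional units per layer and polynomially larger depth.

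## 1 Introduction

The connections of a layered stochastic network can be read as directed or as undirected. In the directed case each layer is sampled given the previous one. In the undirected case the network is a deep Boltzmann machine (DBM), and each layer also responds to the layer that follows it. It is natural to expect that this backward signal makes undirected networks more expressive. In this paper we prove that, for narrow networks representing stochastic maps, the advantage is exponential.

Montúfar (2015) proved that DBMs whose hidden layers have the size of the visible layer are universal approximators. His proof neutralizes the backward signal, so that the DBM can imitate the known constructions for deep belief networks (DBNs). The resulting depth bounds are the same for both models. That paper closes by suggesting that the backward signal could instead be put to use, and that this would clarify how the models differ. Two questions remain. Can a narrow undirected network do something that is much harder for a narrow directed one? And can it efficiently imitate every narrow directed network?

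We answer both questions affirmatively. The map that gives the separation is easy to describe. Flip each input bit with probability $1/5$, and condition on the input and output jointly satisfying a system of linear congruences. An undirected network imposes this condition through its backward signal, using one hidden layer. A directed network with enough memory could retain the input while building the output. A narrow one has to overwrite the input as it proceeds, and we show that it then needs exponentially many layers.

The main tool is a counting principle for feedforward networks. Suppose that a relation between inputs and outputs contains no large product set. Then a network of depth $L$ with $w$ binary units per layer can place its probability within the relation on only about $L\,2^w$ pairs. The only property of the units used in the proof is their conditional independence given the previous layer. An undirected network of width $n$ can spread its probability over more than $2^{6n/5}$ pairs of such a relation.

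We now place these results among earlier work. Universal approximation by narrow DBNs is due to Sutskever and Hinton (2008), with refinements by Le Roux and Bengio (2010) and Montúfar and Ay (2011). For stochastic maps, universality has been studied for conditional restricted Boltzmann machines (Montúfar et al., 2015), and for feedforward networks whose layers can hold both the input and the output (Merkh and Montúfar, 2022). Reinhart and De les Coves (2025) identify a class of DBMs that can be simulated by DBNs. These works concern universality and do not give an exponential gap between the two kinds of connections.

Separations between shallow and deep undirected models appear in Martens et al. (2013), Gao and Duan (2017), and Reinhart and De les Coves (2026), under weight restrictions or complexity assumptions. Evidence that undirected models are stronger than directed ones comes from the hardness of sampling and normalizing them (Long and Servedio, 2010; Lin et al., 2021), again under complexity assumptions. Andor et al. (2016) separate globally and locally normalized sequence models by hiding future inputs from the local decisions. Our feedforward networks see the entire input and may use unlimited computation between layers. To our knowledge, no unconditional exponential depth separation between undirected and directed layered networks was known.

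Our lower bound is inspired by those of Nechiporuk (1969), Mehlhorn (1979), and Pippenger (1980) for rectifier networks (see Jukna and Sergeev, 2013). They count the edges that are needed to realize a relation without large product sets. Edge counting does not suffice here, since one stochastic layer already connects all $4^w$ pairs of states. We replace it by an argument based on the Loomis–Whitney inequality.

Section 2 introduces the models and Section 3 states the results. Section 4 proves the counting principle. Section 5 constructs the undirected network and completes the proof of the main theorem. Section 6 concludes. The remaining proofs are in the Supplementary Material.

## 2 Definitions

Units take values in $\Sigma=\{0,\dots,q-1\}$. They are *binary* if $q=2$ and *softmax* units in general. A layered network has states $z_l\in\Sigma^{n_l}$ for $l=0,\dots,L$. The top layer $z_0$ is the input and the bottom layer $z_L$ is the output. The *depth* is $L$ and the *width* is $w=\max_{0\le l\le L} n_l$. Only consecutive layers interact.

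A *pair term* is a function of two consecutive layer states $(u,z)$ that depends on at most one coordinate of each. A *transfer matrix* has entries $T(u,z)=\exp(-E(u,z))$, where $E$ is a sum of real-valued pair terms. For binary units this is the usual parametrization by weights and biases. We write $\operatorname{norm}(T)$ for the matrix obtained by dividing each row of $T$ by its sum.

Transfer matrices $T_1,\dots,T_L$ define two stochastic maps,

$$
K=\operatorname{norm}(T_1T_2\cdots T_L)
\qquad\text{and}\qquad
P=\operatorname{norm}(T_1)\operatorname{norm}(T_2)\cdots\operatorname{norm}(T_L).
$$

The first is the map of the *DBM*, namely the conditional distribution of its bottom layer given its top layer. The second is the map of the *belief network*, called a sigmoid belief network when $q=2$. We denote the entries by $K(y|x)$ and $P(y|x)$.

Every row of $\operatorname{norm}(T_l)$ is a product distribution. More generally, a *feedforward network* is any sequence of stochastic matrices $P_1,\dots,P_L$ between consecutive layers whose rows are product distributions. Its map is $P_1\cdots P_L$. The distribution of each unit may thus be an arbitrary function of the entire previous layer. This covers every activation function, and also discrete diffusion samplers with factorized transitions that depend only on the current state and time.

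For maps with $n$ inputs we use the average total variation distance

$$
\operatorname{TV}(K,P)=q^{-n}\sum_x\frac12\sum_y\big|K(y|x)-P(y|x)\big|.
$$

This is the total variation distance between the two joint distributions of a uniform input and its output. Asymptotic notation refers to $n\to\infty$ with $q$ fixed.

## 3 Exponential Separation

Our main theorem compares one undirected hidden layer with exponentially many directed layers.

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there is a binary DBM with $n$ inputs, one hidden layer of $n$ units, and $n$ outputs, whose map $K$ has the following property. Every binary feedforward network of width $w$ and depth $L$ with*

$$
L\,2^{w}\le 2^{6n/5}
$$

*represents a map $P$ with $\operatorname{TV}(K,P)\ge1-2^{-cn}$. The weights and biases of the DBM are bounded by a polynomial in $n$.*

For example, achieving error $0.99$ requires depth above $2^{n/5}$ at width $n$, and above $2^{n/10}$ at width $1.1n$. For softmax units the separation persists until the width has almost doubled.

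**Theorem 2.** *Let $0<\epsilon<1$ and let $q$ be sufficiently large in terms of $\epsilon$. Then Theorem 1 holds for $q$-valued units, with $c=c(\epsilon,q)>0$, under the condition $L\,q^w\le q^{(2-\epsilon)n}$.*

The exponent $2$ is optimal along the whole tradeoff between depth and width.

**Proposition 3.** *For $0\le j\le n$, every stochastic map from $\Sigma^n$ to $\Sigma^n$ is represented exactly by a feedforward network of width $n+j+2$ and depth at most $(j+2)q^{n-j}+2$.*

Thus a Boltzmann machine with $3n$ softmax units can be nearly as hard for feedforward networks as an arbitrary stochastic map. In the opposite direction the cost is only polynomial.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $P$ be the map of a sigmoid belief network of width $n\ge2$ and depth $L$, with arbitrary real parameters, and let $0<\epsilon<1$. Then some binary DBM of width at most $n+C$ and depth at most $L^2n^C/\epsilon$ has a map $K$ satisfying*

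$$
e^{-\epsilon}P(y|x)\le K(y|x)\le e^{\epsilon}P(y|x)\qquad\text{for all }x,y.
$$

*The same bounds hold for approximating the visible distribution of a DBN by that of a DBM.*

The next two sections prove Theorem 1.

## 4 Feedforward Analysis

For $t\ge2$, a relation $R\subseteq\mathcal X\times\mathcal Y$ between finite sets is *$t$-free* if it contains no product $A\times B$ with $|A|=|B|=t$. In this section we bound the number of pairs of a $t$-free relation that a feedforward network can use.

### 4.1 Two inequalities for product distributions

The first inequality says that independent variables with small atoms rarely satisfy a $t$-free relation. It is a weighted form of the argument of Kővári, Sós, and Turán (1954).

**Proposition 5.** *Let $R$ be $t$-free and let $\alpha,\beta$ be probability distributions on $\mathcal X,\mathcal Y$. Let $R'$ consist of the pairs $(x,y)\in R$ with $\alpha(x)\le1/s$ and $\beta(y)\le1/s$. Then*

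$$
(\alpha\otimes\beta)(R')\le(t^2/s)^{1/t^2}.
$$

*Proof of Proposition 5.* Draw $X_1,\dots,X_t\sim\alpha$ and $Y_1,\dots,Y_t\sim\beta$ independently. Two applications of Jensen's inequality give

$$
\Pr\big[(X_i,Y_j)\in R'\ \forall i,j\big]
\ge\Pr\big[(X_i,Y_1)\in R'\ \forall i\big]^t
\ge(\alpha\otimes\beta)(R')^{t^2}.
$$

Since $R$ is $t$-free, the event on the left forces two of the $X_i$, or two of the $Y_j$, to coincide at a point of mass at most $1/s$. This has probability at most $2\binom t2/s\le t^2/s$. ∎

Now consider a finite product $\Omega=\Omega_1\times\dots\times\Omega_b$ with $b\ge2$. A *line in direction $j$* is obtained by fixing all coordinates except the $j$-th. For $G\subseteq\Omega$, let $G^{(j)}$ be the union of the lines in direction $j$ that meet $G$. The Loomis–Whitney inequality (Loomis and Whitney, 1949; for general product measures, Finner, 1992) states that every product distribution $\mu$ satisfies

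$$
\mu(G)^{b-1}\le\prod_{j=1}^b\mu(G^{(j)}).\tag{1}
$$

**Proposition 6.** *Let $\mu$ be a product distribution on $\Omega$, let $(G_y)$ be a finite family of subsets of $\Omega$, and let $D\subseteq\Omega$. Suppose that every line meeting some $G_y$ is contained in $D$ and meets $G_y$ for at most $t$ indices $y$. Then*

$$
\sum_y\mu(G_y)^{1-1/b}\le t\,\mu(D).
$$

*Proof of Proposition 6.* For each $j$, the sets $G_y^{(j)}$ lie in $D$ and cover each point at most $t$ times. Hence $\sum_y\mu(G_y^{(j)})\le t\mu(D)$. By (1) and the inequality of arithmetic and geometric means, $\mu(G_y)^{1-1/b}\le\frac1b\sum_j\mu(G_y^{(j)})$. Now sum over $y$. ∎

### 4.2 Counting input-output pairs

We associate with each state a short list of inputs that it still remembers and a short list of outputs that it makes likely. We then examine the step at which the input is forgotten. If the output is still undecided, Proposition 5 applies. Otherwise a single layer has passed from knowing the input to knowing the output, and Proposition 6 applies. The input is forgotten only once, so the error does not grow with the depth.

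**Proposition 7.** *Let $Z_0,\dots,Z_L$ be the layer states of a feedforward network of width $w$ and depth $L$, with any distribution of $Z_0$. Let $X$ be a function of $Z_0$, let $Y$ be a function of $Z_L$, and let $R$ be $t$-free. For an integer $b\ge2$ and $0<\eta<1$, put*

$$
s=\lceil t^2\eta^{-t^2}\rceil,\qquad N=s\,q^{\lceil w/b\rceil}.
$$

*Then there is a set $S$ of pairs with*

$$
|S|\le L\,q^w\big(2bN^{t+1}+st\,\eta^{-b}\big)
\qquad\text{and}\qquad
\Pr\big[(X,Y)\in R\setminus S\big]\le(t+1)\eta .
$$

*Proof of Proposition 7.*

**Step 1: Decomposing the joint distribution.** Call a nonnegative vector *spread* if each entry is at most $1/s$ times the sum of its entries. Every nonnegative vector is the sum of a spread vector and a nonnegative vector with fewer than $s$ nonzero entries. Indeed, as long as there are $s$ positive entries, choose $s$ of them and subtract their minimum from each. Every subtracted vector is spread, and so is their sum. This is the reduction used by Misra and Gries (1982) to find frequent elements.

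Set $\alpha_0(x,z)=\Pr[X=x,Z_0=z]$. For $l=1,\dots,L$ and each state $z$ of layer $l$, use this reduction to write

$$
\sum_u\alpha_{l-1}(x,u)P_l(z|u)=\alpha_l(x,z)+\alpha'_l(x,z),\tag{2}
$$

where $\alpha'_l(\cdot,z)$ is spread and $\alpha_l(\cdot,z)$ has fewer than $s$ nonzero entries. Let $\beta_l(\cdot|z)$ be the distribution of $Y$ when the network is run from state $z$ of layer $l$. Iterating (2) gives

$$
\Pr[X=x,Y=y]=\sum_z\alpha_L(x,z)\beta_L(y|z)+\sum_{l=1}^L\sum_z\alpha'_l(x,z)\beta_l(y|z).\tag{3}
$$

Summing over $x$ and $y$ shows that

$$
\sum_{l=1}^L\sum_{x,z}\alpha'_l(x,z)\le1.\tag{4}
$$

Define the lists

$$
A_l(z)=\{x:\alpha_l(x,z)>0\},\qquad B_l(z)=\{y:\beta_l(y|z)>1/s\}.
$$

Each has at most $s$ elements. This includes $A_0(z)$, because $X$ is a function of $Z_0$.

**Step 2: Pairs associated with a line.** Split the units of each layer $l\ge1$ into $b$ blocks, possibly empty, of at most $\lceil w/b\rceil$ units. The state space becomes a product of $b$ factors. It has at most $bq^w$ lines, each with at most $q^{\lceil w/b\rceil}$ points. For a line $\ell$ of layer $l$, put

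$$
A(\ell)=\bigcup_{z\in\ell}A_l(z),\qquad B(\ell)=\bigcup_{z\in\ell}B_l(z).
$$

Both sets have at most $N$ elements.

Say that $x$ is *attached* to $\ell$ if $x\in A(\ell)$, or if $(x,y)\in R$ for at least $t$ elements $y\in B(\ell)$. Any $t$ elements of $B(\ell)$ have at most $t-1$ common neighbours in $R$. The number of inputs attached to $\ell$ is therefore at most $N+(t-1)\binom Nt\le2N^t$.

Let $S_1$ consist of all pairs $(x,y)$ such that, for some line $\ell$ of some layer $l\ge1$, the input $x$ is attached to $\ell$ and $y\in B(\ell)$. Then

$$
|S_1|\le2Lb\,q^wN^{t+1}.
$$

**Step 3: Pairs associated with a transition.** For $l\ge1$, define two sets of states of layer $l$:

$$
G_{l,y}=\{z:y\in B_l(z)\},\qquad D_{l,x}=\{z:x\notin A_l(z)\}.
$$

Fix $l$, a state $u$ of layer $l-1$, and $x\in A_{l-1}(u)$. Consider the sets $G_{l,y}$ with $(x,y)\in R\setminus S_1$. If a line $\ell$ meets one of them, then $y\in B(\ell)$, and so $x$ is not attached to $\ell$. It follows that $\ell\subseteq D_{l,x}$ and that $\ell$ meets fewer than $t$ members of the family. Proposition 6, applied to the product distribution $P_l(\cdot|u)$, gives

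$$
\sum_{y:\,(x,y)\in R\setminus S_1}P_l(G_{l,y}|u)^{1-1/b}\le t\,P_l(D_{l,x}|u).\tag{5}
$$

At most $t\eta^{-b}$ indices $y$ in this sum have $P_l(G_{l,y}|u)\ge\eta^b$. Collect the corresponding pairs $(x,y)$, over all choices of $l$, $u$, and $x\in A_{l-1}(u)$, in a set $S_2$. Then $|S_2|\le Lq^wst\eta^{-b}$, so $S=S_1\cup S_2$ has the required size.

Each remaining index in (5) satisfies $P_l(G_{l,y}|u)\le\eta\,P_l(G_{l,y}|u)^{1-1/b}$. Consequently,

$$
\sum_{y:\,(x,y)\in R\setminus S}P_l(G_{l,y}|u)\le t\eta\,P_l(D_{l,x}|u)
\qquad\text{whenever }\alpha_{l-1}(x,u)>0.\tag{6}
$$

**Step 4: Bounding the remaining probability.** We sum (3) over $R\setminus S$. The first term contributes nothing. Indeed, $\beta_L(\cdot|z)$ is a point mass, so this term is supported on the sets $A_L(z)\times B_L(z)$, which lie in $S_1$.

In the second term, first consider the contributions with $y\notin B_l(z)$. Whenever $\alpha'_l(\cdot,z)$ is nonzero, its normalization has all atoms at most $1/s$. By Proposition 5 and the choice of $s$, the contribution of $(l,z)$ is at most $\eta\sum_x\alpha'_l(x,z)$. By (4), the total is at most $\eta$.

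For the contributions with $y\in B_l(z)$, bound $\beta_l(y|z)$ by one and $\alpha'_l(x,z)$ by the left side of (2). By (6), their total is at most

$$
\begin{aligned}
\sum_{l,x,u}\alpha_{l-1}(x,u)\sum_{y:\,(x,y)\in R\setminus S}P_l(G_{l,y}|u)
&\le t\eta\sum_{l,x,u}\alpha_{l-1}(x,u)P_l(D_{l,x}|u)\\
&=t\eta\sum_{l,x}\ \sum_{z\in D_{l,x}}\alpha'_l(x,z)\ \le\ t\eta .
\end{aligned}
$$

The equality follows from (2), since $\alpha_l(x,z)=0$ for $z\in D_{l,x}$. The last inequality is (4). Adding the two bounds proves the claim. ∎

## 5 Exploiting the Backward Signal

We now construct a DBM that spreads its probability over many pairs of a $t$-free relation. We start from a map represented by one layer, and remove its large product sets by conditioning on random congruences.

### 5.1 Conditioning on congruences

Let $0<\tau<\sigma\le1$. A *$(\sigma,\tau)$-base* consists of a fixed integer $k\ge2$ and, for every sufficiently large $m$, a stochastic map $K_0$ from $\Sigma^m$ to $\Sigma^m$ and a relation $R_0\subseteq\Sigma^m\times\Sigma^m$ with the following properties.

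- **(B1)** Each row of $K_0$ is proportional to $\exp(-E_0(x,\cdot))$, where $E_0$ is a sum of $O(m)$ pair terms with values in $[0,2]\cup\{\infty\}$.
- **(B2)** Uniformly in $x$, the set $\{y:(x,y)\notin R_0\}$ has probability at most $2^{-\Omega(m)}$ under $K_0(\cdot|x)$. Moreover, $K_0(y|x)\le q^{-\sigma m}$ for all $(x,y)\in R_0$.
- **(B3)** There is a set $\mathcal F\subseteq(\Sigma^m)^k$ with $|\mathcal F|\le q^{\tau(k-1)m}$ such that, whenever $(x^i,y^j)\in R_0$ for all $i,j\le k$, at least one of the tuples $(x^1,\dots,x^k)$ and $(y^1,\dots,y^k)$ lies in $\mathcal F$.

Here $\sigma$ measures the randomness of the base, and $\tau$ measures how much of it we must give up to remove the product sets.

**Proposition 8.** *Suppose that a $(\sigma,\tau)$-base exists, and let $0<\kappa<1+\sigma-\tau$. There is $c>0$ such that, for all sufficiently large $n$, some DBM with three layers of $n$ units and polynomially bounded parameters has a map $K$ satisfying $\operatorname{TV}(K,P)\ge1-2^{-cn}$ for the map $P$ of every feedforward network with $Lq^w\le q^{\kappa n}$.*

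*Proof of Proposition 8.* Fix $\delta>0$ and $\kappa'$ such that

$$
\tau+\delta<\sigma,\qquad \kappa<\kappa'<(1-\delta)(1+\sigma-\tau-\delta).
$$

Put $m=\lfloor(1-\delta)n\rfloor$. Choose a prime $p$ between $n^{2/\delta}$ and $4n^{2/\delta}$, and an integer $r$ with

$$
q^{(\tau+\delta)m}\le p^r\le p\,q^{(\tau+\delta)m}.\tag{7}
$$

For large $n$ we have $p>q$, and we regard $\Sigma$ as a subset of $\mathbb F_p$. Choose $U,V\in\mathbb F_p^{r\times m}$ and $a\in\mathbb F_p^r$ independently and uniformly, and define

$$
\mathcal H=\{(x,y)\in\Sigma^m\times\Sigma^m:Ux+Vy+a=0\}.
$$

**Step 1: Removing product sets.** Let $t=q^{k-1}$. We show that $R_0\cap\mathcal H$ is $t$-free with probability $1-o(1)$. As in the list-decoding argument of Zyablov and Pinsker (1981), we pass to independent subsets.

An affine subspace of $\mathbb F_p^m$ of dimension $d$ projects injectively onto some $d$ coordinates. It therefore contains at most $q^d$ points of $\Sigma^m$. Hence any $t$ points of $\Sigma^m$ include $k$ affinely independent points.

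Suppose that $A\times B\subseteq R_0\cap\mathcal H$ with $|A|=|B|=t$. Then $U$ is constant on $A$ and $V$ is constant on $B$. Choose $k$ affinely independent points from each set. By (B3), one of these two tuples lies in $\mathcal F$. A uniform matrix is constant on a given affinely independent $k$-tuple with probability $p^{-r(k-1)}$. The probability that such sets $A,B$ exist is thus at most

$$
2|\mathcal F|\,p^{-r(k-1)}\le2q^{-\delta(k-1)m}.
$$

**Step 2: Retaining randomness.** Put

$$
\rho(x)=\sum_{y:\,(x,y)\in\mathcal H}K_0(y|x),
$$

and call $x$ *good* if $\rho(x)\ge p^{-r}/2$. For fixed $x$, the events $(x,y)\in\mathcal H$ have probability $p^{-r}$ and are pairwise independent. By (B2), the part of $\rho(x)$ coming from $R_0$ has mean at least $\frac34p^{-r}$ and variance at most $p^{-r}q^{-\sigma m}$. Chebyshev's inequality and (7) give

$$
\Pr[x\text{ is not good}]\le16p^rq^{-\sigma m}=2^{-\Omega(n)}.
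$$

For good $x$, let $K_1(\cdot|x)$ be $K_0(\cdot|x)$ conditioned on $(x,y)\in\mathcal H$. Then

$$
K_1(y|x)\le2p^rK_0(y|x)\,\mathbf 1[(x,y)\in\mathcal H].\tag{8}
$$

Let $R=\{(x,y)\in R_0\cap\mathcal H:x\text{ is good}\}$ and put

$$
\Delta=1-q^{-m}\sum_{(x,y)\in R}K_1(y|x).
$$

The inputs that are not good contribute $2^{-\Omega(n)}$ to the expectation of $\Delta$. The right side of (8) has expectation $2K_0(y|x)$, so by (B2) the pairs outside $R_0$ also contribute $2^{-\Omega(n)}$. By Markov's inequality and Step 1, we can fix $U,V,a$ such that $R$ is $t$-free and $\Delta\le2^{-\Omega(n)}$.

**Step 3: Building the network.** Let $x$ denote the first $m$ input units, and leave the other input units disconnected. Write the hidden state as $h=(y,v)\in\Sigma^m\times\Sigma^{n-m}$, and the output state as $o\in\Sigma^n$.

Put $\nu=\lceil\log_q(2mq)\rceil$. By (7) and the choice of $p$,

$$
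r\nu\le\Big(1+\frac{\delta n}{2\log_qn}\Big)(\log_qn+3)\le n-m
$$

for large $n$. Read the first $r\nu$ entries of $v$ as $r$ integers with $\nu$ digits each in base $q$. They form a vector $J(v)\in\mathbb Z^r$ that depends linearly on $v$. Represent the entries of $U,V,a$ by integers in $\{0,\dots,p-1\}$ and set

$$
\Phi(x)=Ux+a,\qquad\Psi(h)=Vy-pJ(v).
$$

The entries of $Ux+Vy+a$ lie in $[0,2mqp)$. Hence the integer equation $\Phi(x)+\Psi(h)=0$ has exactly $q^{n-m-r\nu}$ solutions $v$ if $(x,y)\in\mathcal H$, and none otherwise.

Let $\Lambda=\max_h\|\Psi(h)\|^2$, let $d_H$ denote Hamming distance, and consider

$$
F=\|\Phi(x)\|^2+2\,\Phi(x)\cdot\Psi(h)+\Psi(h)\cdot\Psi(o)+(2\Lambda+1)\,d_H(h,o).
$$

If $o=h$, then $F=\|\Phi(x)+\Psi(h)\|^2$. If $o\ne h$, then $F\ge1$, because $|\Psi(h)\cdot(\Psi(o)-\Psi(h))|\le2\Lambda$. Thus $F$ vanishes exactly when $o=h$ and $\Phi(x)+\Psi(h)=0$, and is at least one otherwise.

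Take $M=n^2$ and use the energy $E_0(x,y)+MF$, with infinite values of the terms of $E_0$ replaced by $M$. The term $M\|\Phi(x)\|^2$ depends only on the input, so deleting it does not change the conditional distributions. What remains is a sum of pair terms between consecutive layers. This defines a DBM with polynomially bounded parameters. Its backward signal supplies the term $\|\Psi(h)\|^2$, which couples the hidden units to one another.

Fix a good $x$. Configurations with $F=0$ and $E_0<\infty$ exist, and each has weight $e^{-E_0(x,y)}\ge e^{-O(n)}$. Restricted to them, the first $m$ outputs have distribution $K_1(\cdot|x)$. All other configurations together have weight at most $q^{2n}e^{-M}$. The distribution of the first $m$ outputs is therefore within $e^{-n^2+O(n)}$ of $K_1(\cdot|x)$ in total variation.

Let $\pi$ be the joint distribution of the first $m$ inputs and the first $m$ outputs of this DBM under a uniform input. From Step 2, (B2), (7), and (8), we obtain

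$$
\pi(R)\ge1-2^{-\Omega(n)},\qquad
\max_{(x,y)\in R}\pi(x,y)\le3p\,q^{-(1+\sigma-\tau-\delta)m}\le q^{-\kappa'n}.\tag{9}
$$

**Step 4: Comparing with feedforward networks.** Take a feedforward network with $Lq^w\le q^{\kappa n}$, so that $w\le2n$. Give it a uniform input, and let $X$ and $Y$ be its first $m$ inputs and outputs. Apply Proposition 7 with $\eta=q^{-\zeta n}$, for constants $b$ and $\zeta>0$ to be chosen. We have

$$
N^{t+1}=O\big(q^{(t+1)(\zeta t^2+2/b)n}\big),\qquad
s\eta^{-b}=O\big(q^{\zeta(t^2+b)n}\big).
$$

The number $t$ does not depend on $n$. We can therefore choose $b$ large, and then $\zeta$ small, so that both quantities are $O(q^{(\kappa'-\kappa)n/2})$. This gives $|S|=O(q^{(\kappa+\kappa')n/2})$.

By (9), the event $R\setminus S$ has probability $1-2^{-\Omega(n)}$ for the DBM. For the feedforward network it has probability at most $(t+1)q^{-\zeta n}$. All constants are independent of the feedforward network, and the claim follows. ∎

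### 5.2 Proof of Theorem 1

We exhibit a binary base with $\sigma=0.719$ and $\tau=0.516$. Since $1+\sigma-\tau=1.203>6/5$, the theorem then follows from Proposition 8.

Let $K_0$ flip each bit independently with probability $1/5$, and let

$$
R_0=\{(x,y):0.199m\le d_H(x,y)\le0.201m\}.
$$

Property (B1) holds with $E_0=(\ln4)\,d_H$. Property (B2) follows from Hoeffding's inequality and from $(4/5)^m4^{-0.199m}\le2^{-0.719m}$.

For (B3) we use the averaging argument behind the Elias–Bassalygo bound (Bassalygo, 1965). Suppose that all pairs formed from two $k$-tuples lie in $R_0$. Let $u_i$ and $v_i$ be the fractions of ones in coordinate $i$ of the two tuples. The average distance between a member of the first tuple and a member of the second is

$$
\sum_i(u_i+v_i-2u_iv_i)=\sum_i\big(u_i(1-u_i)+v_i(1-v_i)+(u_i-v_i)^2\big).
$$

This is at most $0.201m$. Hence one of the tuples lies in the set $\mathcal F$ of tuples whose fractions satisfy $\sum_iu_i(1-u_i)\le0.1005m$.

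To count $\mathcal F$, we bound the binary entropy function by

$$
H_2(u)\le4u(1-u)+0.113\qquad\text{for }0\le u\le1.\tag{10}
$$

Indeed, put $\theta=(1-2u)^2$. The power series of the entropy gives

$$
H_2(u)-4u(1-u)=f(\theta):=\theta-\frac1{\ln2}\sum_{j\ge1}\frac{\theta^j}{2j(2j-1)},
$$

which is concave on $[0,1]$. At $u=0.1$, that is, at $\theta=0.64$, we have $f(0.64)=H_2(0.1)-0.36<0.109$ and $f'(0.64)=1-(\log_29)/3.2\in(0,0.01)$. The tangent at this point bounds $f$ by $0.109+0.01\cdot0.36<0.113$, which proves (10).

There are at most $(k+1)^m$ vectors of fractions, and each belongs to at most $2^{k\sum_iH_2(u_i)}$ tuples. By (10),

$$
|\mathcal F|\le(k+1)^m\,2^{0.515km}\le2^{0.516(k-1)m}
$$

for a sufficiently large constant $k$. This establishes (B3), and with it Theorem 1. ∎

## 6 Conclusion

For narrow networks representing stochastic maps, the two kinds of connections are far from equivalent. Passing from a sigmoid belief network to a DBM costs a constant number of units per layer and polynomial depth. Passing in the other direction can cost either a linear number of additional units per layer or exponential depth. The obstruction is the conditional independence of the units in a directed layer, so more elaborate units do not remove it.

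The separation is asymptotic, and the constant $c$ obtained from our proof is small. For binary units, the best exponent in Theorem 1 lies between $6/5$ and $2$, and its value remains open. Our lower bound also does not separate the visible distributions of DBMs and DBNs without inputs. The Supplementary Material explains why that question calls for a different argument.

## Supplementary Material

### Softmax units

*Proof of Theorem 2.* Put $\xi=\epsilon/6$ and $d=\lceil2/\xi^2\rceil$. We construct a base with $\sigma=1-2\xi$ and $\tau=3\xi$. Since $1+\sigma-\tau=2-5\xi>2-\epsilon$, Proposition 8 then applies.

First assign $d$ input coordinates $i(j,1),\dots,i(j,d)\in[m]$ to each output coordinate $j\in[m]$. We require the following expansion property: whenever $I,I'\subseteq[m]$ both have size at least $\xi m$, there are $j\in I'$ and $l\le d$ with $i(j,l)\in I$. Independent uniform choices fail with probability at most

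$$
4^m(1-\xi)^{d\xi m}\le4^me^{-2m}<1,
$$

so a suitable assignment exists.

Next put $g=\lceil q^\xi\rceil$. For large $q$ there are relations $\Gamma_1,\dots,\Gamma_d\subseteq\Sigma^2$ with two properties:

1. For all $a_1,\dots,a_d\in\Sigma$, at least $q^{1-2\xi}$ symbols $z$ satisfy $(a_l,z)\in\Gamma_l$ for every $l$.
2. Each $\Gamma_l$ is $g$-free.

To see this, include each pair in each relation independently with probability $q^{-\xi/d}$. Each count in the first property is binomial with mean $q^{1-\xi}$. By Chernoff's inequality, that property fails with probability at most $q^d\exp(-q^{1-\xi}/8)$ for large $q$. The second fails with probability at most $d\,q^{2g-\xi g^2/d}$. Both bounds tend to zero as $q\to\infty$.

Define

$$
R_0=\{(x,y):(x_{i(j,l)},y_j)\in\Gamma_l\text{ for all }j\le m,\ l\le d\},
$$

and let $K_0(\cdot|x)$ be uniform on $\{y:(x,y)\in R_0\}$. Property (B1) holds with $dm$ terms taking the values $0$ and $\infty$. Each $x$ has at least $q^{(1-2\xi)m}$ neighbours, which gives (B2).

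Call a coordinate of a $k$-tuple *varied* if the members of the tuple take at least $g$ distinct values there. Let $\mathcal F$ consist of the tuples with fewer than $\xi m$ varied coordinates. Suppose that two tuples outside $\mathcal F$ had all their pairs in $R_0$. By expansion, some constraint would join a varied input coordinate to a varied output coordinate. The corresponding $\Gamma_l$ would then not be $g$-free, a contradiction.

To count $\mathcal F$, choose the set of varied coordinates in at most $2^m$ ways, and fill them in at most $q^{k\xi m}$ ways. Each other coordinate can be filled in at most $q^g(g-1)^k\le q^{g+\xi k}$ ways. Hence

$$
|\mathcal F|\le(2q^g)^mq^{2\xi km}\le q^{3\xi(k-1)m}
$$

when $k$ is sufficiently large in terms of $q$ and $\xi$. This proves (B3). ∎

### Matching upper bound

*Proof of Proposition 3.* Identify $\Sigma$ with $\mathbb Z_q$. For input $x$, the target map prescribes a distribution of the displacement

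$$
y-x=(v,v')\in\mathbb Z_q^{n-j}\times\mathbb Z_q^j.
$$

Use $n$ units to hold $x$, a register of $j$ units, and two flags called *accepted* and *finished*. One layer initializes the register and the flags. Then run one round of $j+2$ layers for each possible value of $v$, in a fixed order. Finished states are copied unchanged.

In an unfinished state, the first layer of a round accepts the current value of $v$ with its conditional probability given $x$ and given that all earlier values were rejected. If it is accepted, the next $j$ layers sample the coordinates of $v'$ one at a time from their conditional distributions. The last layer of the round replaces $x$ by $x+(v,v')$ and marks the state as finished. A final layer discards the auxiliary units.

The output has the prescribed distribution. In each layer at most one unit is random given the previous state, so every row is a product distribution. ∎

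### Cancelling the backward signal efficiently

Montúfar (2015) cancels the backward signal of a layer by using an upper network that can approximate every distribution on a given support. For Theorem 4 we compute the cancelling factor explicitly. We first show how to multiply by a simple function of the current state.

**Proposition 9.** *Let $g:\{0,1\}^m\to\{0,1\}$ be a conjunction of two linear threshold functions, where $m\le n$ and $n\ge2$, and let $\lambda\in\mathbb R$. Then $\operatorname{diag}(e^{\lambda g})$ is a limit of products of $n^{O(1)}$ binary transfer matrices between layers of at most $m+O(1)$ units. The implied constants are absolute.*

*Proof of Proposition 9.* We use three known facts.

- Every threshold function of at most $n$ bits has a representation with integer weights and threshold of $O(n\log n)$ bits (Muroga, 1971).
- The sum of polynomially many integers of polynomial length can be computed by a circuit of fan-in two and depth $O(\log n)$ (see Vollmer, 1999).
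- A Boolean function with such a circuit can be computed by $n^{O(1)}$ instructions, each of which reads one prescribed input bit and updates a five-valued state (Barrington, 1989).

Together they give such a sequence of instructions for $g$. Each update is a function of four bits and can be carried out with a bounded number of NAND operations. Hence $g$ is computed by $n^{O(1)}$ operations of the form "overwrite unit $k$ by the NAND of units $i$ and $j$." Here $k\notin\{i,j\}$ is one of $O(1)$ auxiliary units, and the original $m$ units are never changed.

For one such operation, with old state $u$ and new state $z$, adapt the quadratic penalty of Rosenberg (1975):

$$
E(u,z)=u_iz_j+(3-2u_i-2u_j)(1-z_k)+2\sum_{l\ne k}|u_l-z_l|.
$$

This is a sum of pair terms. If all units other than $k$ are copied correctly, then $E=0$ when $z_k=1-u_iu_j$, and $E\ge1$ otherwise. If a copy is incorrect, the last term is at least two and the remaining terms sum to at least $-1$. Therefore $\exp(-ME)$ converges, as $M\to\infty$, to the zero-one matrix of the operation.

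Copying penalties likewise give an initial layer that appends auxiliary units set to zero, and a final layer that discards them. In the final transfer matrix, give the unit holding $g$ the bias $\lambda$. The product of the limiting matrices is $\operatorname{diag}(e^{\lambda g})$. ∎

*Proof of Theorem 4.* Each transition of the belief network can be written as $D_lT_l$, where

$$
T_l(u,z)=\exp\Big(\sum_iz_ia_{l,i}(u)\Big),\qquad
D_l=\operatorname{diag}\exp\Big(-\sum_i\ln\big(1+e^{a_{l,i}(u)}\big)\Big),
$$

and the $a_{l,i}$ are affine functions. It suffices to approximate the diagonal matrices $D_l$. Write

$$
\ln(1+e^a)=a\,\mathbf 1[a>0]+\varphi(a),\qquad\varphi(a)=\ln(1+e^{-|a|})\in(0,1).
$$

For affine $a=a(u)$, the first summand is a real linear combination of $\mathbf 1[a>0]$ and the functions $u_j\mathbf 1[a>0]$. The second differs by at most $\eta$ from

$$
\eta\sum_{1\le j\le1/\eta}\mathbf 1[\varphi(a)\ge j\eta].
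$$

Each condition in this sum confines $a$ to an interval. All the Boolean functions involved are therefore conjunctions of two threshold functions.

It follows that $D_l$ agrees, up to entrywise factors between $e^{-n\eta}$ and $e^{n\eta}$, with a product $\widetilde D_l$ of at most $n(n+1+1/\eta)$ matrices covered by Proposition 9. All matrices are nonnegative, so $\widetilde D_1T_1\cdots\widetilde D_LT_L$ agrees with $P$ up to factors between $e^{-Ln\eta}$ and $e^{Ln\eta}$. Normalizing the rows at most doubles these exponents.

Choose $\eta=\epsilon/(4Ln)$, which gives factors between $e^{-\epsilon/2}$ and $e^{\epsilon/2}$. The entries of $P$ are positive, so sufficiently large finite penalties in Proposition 9 give factors between $e^{-\epsilon}$ and $e^\epsilon$. The width is $n+O(1)$ and the depth is at most $L^2n^{O(1)}/\epsilon$.

Finally, the visible distribution of a DBN is proportional to $\mathbf 1^\top T_1(D_2T_2)\cdots(D_LT_L)$, where $T_1$ is now the transfer matrix of its undirected top part. The same replacement yields the visible distribution of a DBM, with the same bounds. ∎

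### Scope of the separation

Theorem 1 is a statement about depth: sigmoid belief networks of width $n+2$ approximate every map on $n$ bits arbitrarily well at depth $O(4^n)$. This follows from the transfer construction of Sutskever and Hinton (2008). Add a flag, initially zero, and process the pairs $(x,y)$ in turn. One further unit fires with a prescribed probability when the state is $(x,0)$. If it fires, the next layer overwrites the state by $(y,1)$. Thus, at widths between $n+2$ and $(6/5-\epsilon)n$, the depth that sigmoid belief networks need to approximate the map of Theorem 1 within any fixed error in $(0,1)$ is $2^{\Theta(n)}$.

The presence of an input and the restriction on width are both needed for a bound that allows arbitrary units. Without inputs, such units sample every distribution on $\Sigma^n$ at width $n$ and depth $n$, one coordinate at a time. With inputs, the same procedure works at width $2n$, or at width $n$ if every layer has a direct connection to the input. A superpolynomial lower bound for sigmoid belief networks in these settings would have to use the limited computational power of the sigmoid units themselves.
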